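\documentclass{amsart}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\tP}{\tilde{\mathbb P}}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Leb}{\mathrm{Leb}}

\begin{document}

\title[LDP for WFR particle dynamics in zero-sum games]{Large deviations for Wasserstein--Fisher--Rao particle dynamics in zero-sum games}
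\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Large deviations; zero-sum games; mixed Nash equilibrium; Wasserstein--Fisher--Rao flow; birth--death dynamics; interacting particle system}

\begin{abstract}
Mixed equilibria of continuous zero-sum games can be approximated by representing each strategy by a cloud of particles. Nilsson and Nyquist proved a large deviation principle (LDP) for the Langevin descent--ascent system, in which the particles only diffuse, and proposed extending it to stochastic Wasserstein--Fisher--Rao dynamics. We prove such an extension for systems of fixed size in which particles also copy the positions of other particles, at rates that depend on both particles and on the empirical measure. The payoff need only be bounded and Lipschitz, the rates may vanish, and the lower bound holds at every measure. On tori we obtain a full LDP. On Euclidean spaces we obtain a weak LDP, and a necessary and sufficient condition for it to be full. We identify the rate function in Dawson--G\"artner form and deduce an LDP for the Nikaid\^o--Isoda error.
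\end{abstract}

\maketitle

\section{Introduction}

Zero-sum games without convex-concave structure arise in adversarial training and generative modelling. They often lack pure equilibria, which has led to methods that search for mixed equilibria by evolving one system of particles for each player. Domingo-Enrich et al.\ \cite{DEJ} propose two such methods. In Langevin descent--ascent the particles follow noisy gradients. In Wasserstein--Fisher--Rao (WFR) descent--ascent, mass is also transferred from particles that perform poorly to particles that perform well. The mean-field limit of the first method is now known to converge locally \cite{SSMC} but not globally \cite{MPV}, which adds to the interest in alternatives.

Nilsson and Nyquist \cite{NN} initiated the large deviation analysis of these methods. For a bounded payoff with bounded Lipschitz gradient, they use the results of \cite{BDF} to obtain an LDP for the empirical measure of the Langevin system, and they state the rate function for the flow of marginals in the form of Dawson and G\"artner \cite{DG}. They single out a stochastic version of the WFR dynamics as an extension of particular interest.

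In this paper we prove that extension for the birth--death implementation of the mass transfer, in which a particle is removed and restarted at the position of another one. Mechanisms of this type were introduced for training and sampling in \cite{RJBV,LLN}. Our main result, Theorem~\ref{thm:main}, contains the theorem of \cite{NN} as the case where all resampling rates are zero. It gives matching upper and lower bounds for bounded Lipschitz payoffs and a broad class of pairwise, measure-dependent rates. It also determines exactly when the LDP is full. In particular, the WFR system satisfies a full LDP on tori, whereas on Euclidean spaces, with rates bounded away from zero, it satisfies a weak LDP and no full LDP.

For diffusions without jumps, much more than the result of \cite{NN} is known. The relative entropy form of the rate function is studied in \cite{Fis}, and measurable or singular interactions are treated in \cite{Lac,HHMT}, so we claim little novelty in that case. For systems with births or deaths, there are LDPs for discrete-time genetic algorithms \cite{DMG}, for finite state spaces \cite{DRW} and for Brownian particles with killing \cite{BFW}. The closest recent work is that of Conforti, Tardy and Toma\v sevi\'c \cite{CTT} on branching diffusions with continuous coefficients and rates bounded away from zero. There the population size varies, and different family trees interact only through their coefficients. Pure jump systems with binary interactions are considered in \cite{Leo95,Sun}. For these the lower bound is the delicate part, and Heydecker \cite{Hey} showed that the expected one fails for Kac's model.

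Resampling causes two difficulties. First, a particle jumps exactly onto another particle. The law of the system is then not absolutely continuous with respect to that of independent particles, so Sanov's theorem cannot be transferred by a change of measure. Second, a negligible group of particles can grow to macroscopic size at finite cost, as in the autocatalytic reactions of \cite{AAPR}. Removing a few jumps in order to regularise a trajectory may therefore remove the parents of many later jumps. We control this effect by a time-reversal estimate (Lemma~\ref{lem:reversal}) and by adding a small population of exploring particles. Proposition~\ref{prop:counter} shows that the obstruction is real: for rates that are merely Lipschitz, the lower bound can be false.

\subsection*{Notation}
For a Polish space $E$, $\cP(E)$ is the set of probability measures with the weak topology, metrised by the dual bounded-Lipschitz metric $d_{BL}$, and $B(\theta,r)$ is an open ball. The Skorokhod space is $D([0,T]:E)$. We write $\la f,\mu\ra=\int f\,d\mu$ and $\|\mu-\nu\|=\sup_\Gamma|\mu(\Gamma)-\nu(\Gamma)|$. For laws of processes, $\|\cdot\|_t$ is the same distance restricted to paths up to time $t$. Smooth functions that are bounded together with all derivatives form $C_b^\infty$. With $H$ the relative entropy and $\phi(h)=h\log h-h+1$, we repeatedly use the entropy inequality and Young's inequality,
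\begin{equation}\label{eq:young}
\la f,\mu\ra\le H(\mu|\nu)+\log\la e^f,\nu\ra,\qquad hr\le\phi(h)+e^r-1 .
\end{equation}
A weak LDP consists of the lower bound for open sets and the upper bound for compact sets. In a full LDP the upper bound holds for all closed sets. A rate function is good if its level sets are compact. All LDPs have speed $n$, and constants $C$ may change from line to line.

\section{Definitions and the particle model}

The strategy spaces $\cX$ and $\cY$ are either both Euclidean spaces or both flat tori of the form $\bR^k/\mathbb Z^k$. Let $\cZ=\cX\times\cY$, of dimension $d$. The first player minimises, and the second maximises, $L(\mu,\nu)=\la l,\mu\otimes\nu\ra$ for a payoff $l:\cZ\to\bR$. Put
\[
V_x(\nu,x)=\int l(x,y)\,\nu(dy),\qquad V_y(\mu,y)=\int l(x,y)\,\mu(dx).
\]
For $\eta\in\cP(\cZ)$ with marginals $\eta^\cX,\eta^\cY$, the Nikaid\^o--Isoda (NI) error is
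\[
NI(\eta)=\sup_yV_y(\eta^\cX,y)-\inf_xV_x(\eta^\cY,x).
\]
It vanishes exactly when the marginals form a mixed Nash equilibrium. The WFR dynamics at inverse temperature $\beta>0$ and selection strength $\alpha\ge0$ is
\begin{equation}\label{eq:WFR}
\begin{cases}
\partial_t\mu=\nabla_x\cdot(\mu\nabla_xV_x)+\beta^{-1}\Delta_x\mu-\alpha\,(V_x-L(\mu,\nu))\,\mu,\\
\partial_t\nu=-\nabla_y\cdot(\nu\nabla_yV_y)+\beta^{-1}\Delta_y\nu+\alpha\,(V_y-L(\mu,\nu))\,\nu .
\end{cases}
\end{equation}

To describe the jumps, let $\cM$ be the disjoint union of $\cX$ and $\cY$. For $z\in\cZ$ and a \emph{mark} $w\in\cM$, let $z^w$ be $z$ with the corresponding component replaced by $w$. Let $\hat\eta$ be the measure on $\cM$ that equals $\eta^\cX$ on $\cX$ and $\eta^\cY$ on $\cY$. Given a rate $\lambda:\cZ\times\cM\times\cP(\cZ)\to[0,\infty)$, define for $z=(x,y)$
\begin{align*}
b(z,\eta)&=\Big(-\int\nabla_xl(x,y')\,\eta^\cY(dy'),\ \int\nabla_yl(x',y)\,\eta^\cX(dx')\Big),\\
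\Lambda_\eta(z,dw)&=\lambda(z,w,\eta)\,\hat\eta(dw),\\
A_\eta f(z)&=\beta^{-1}\Delta f(z)+b(z,\eta)\cdot\nabla f(z)+\int_\cM\big(f(z^w)-f(z)\big)\Lambda_\eta(z,dw).
\end{align*}

The particles $Z^i=(X^i,Y^i)$, $i\le n$, have paths in $\cS=D([0,T]:\cZ)$ and empirical measure $\gamma^n=\frac1n\sum_i\delta_{Z^i}\in\cP(\cS)$. We denote the marginals of $\gamma^n_t$ by $\mu^n_t$ and $\nu^n_t$. Between jumps,
\begin{equation}\label{eq:IPS}
dZ^i_t=b(Z^i_t,\gamma^n_t)\,dt+\sigma\,dW^i_t,\qquad\sigma=\sqrt{2\beta^{-1}},
\end{equation}
with independent Wiener processes $W^i$. In addition, for each $j\ne i$ and each $w\in\{X^j_{t-},Y^j_{t-}\}$, particle $i$ jumps to $(Z^i_{t-})^w$ at rate $\lambda(Z^i_{t-},w,\gamma^n_{t-})/n$. For bounded measurable coefficients this system is well posed in law, by Girsanov's theorem. We write $\bP^n$ for the underlying probability. When $\lambda\equiv0$ we recover the system of \cite{NN}.

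Here are two choices of rates, with a parameter $\kappa\ge0$. In the first, two particles are compared against a randomly drawn opponent, as in Schlag's proportional imitation rule \cite{Sch}:
\begin{equation}\label{eq:rule1}
\begin{split}
\lambda(z,x',\eta)&=\kappa+\alpha\int\big(l(x,y')-l(x',y')\big)^+\eta^\cY(dy'),\\
\lambda(z,y',\eta)&=\kappa+\alpha\int\big(l(x',y')-l(x',y)\big)^+\eta^\cX(dx').
\end{split}
\end{equation}
In the second, their mean payoffs are compared:
\begin{equation}\label{eq:rule2}
\begin{split}
\lambda(z,x',\eta)&=\kappa+\alpha\big(V_x(\eta^\cY,x)-V_x(\eta^\cY,x')\big)^+,\\
\lambda(z,y',\eta)&=\kappa+\alpha\big(V_y(\eta^\cX,y')-V_y(\eta^\cX,y)\big)^+.
\end{split}
\end{equation}
Since $r^+-(-r)^+=r$, in both cases, and for every $\kappa$, the marginals of a solution of $\dot\eta_t=A_{\eta_t}^*\eta_t$ solve \eqref{eq:WFR}.

\section{An LDP for the dynamics with resampling}

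As in \cite{BDF}, the initial positions are deterministic and $\gamma^n_0\to\gamma_0$ in $\cP(\cZ)$. We make the following assumption on the payoff and the rates.

\begin{assumption}\label{ass}
The payoff $l$ is bounded and Lipschitz, and $\nabla l$ is a bounded Borel version of its gradient. The rate $\lambda$ is bounded and Lipschitz in $(z,w,\eta)$, and at least one of the following holds.
\begin{itemize}
\item[(L)] For some $C_0$, $\lambda(z,w,\eta')\le(1+C_0d_{BL}(\eta,\eta'))\,\lambda(z,w,\eta)$ for all $z,w,\eta,\eta'$.
\item[(C)] The spaces are tori and $\lambda(z,w,\cdot)$ is concave for all $z,w$.
\end{itemize}
\end{assumption}

Condition (L) covers $\lambda\equiv0$, rates that do not depend on $\eta$, and rates that are bounded away from zero, such as \eqref{eq:rule1} and \eqref{eq:rule2} with $\kappa>0$. Condition (C) covers \eqref{eq:rule1} on tori for all $\kappa\ge0$.

For a flow $\eta\in D([0,T]:\cP(\cZ))$, let $Q^\eta\in\cP(\cS)$ be the law of the Markov process with initial law $\gamma_0$ and generator $A_{\eta_t}$ at time $t$. For $\theta\in\cP(\cS)$, let $Q^\theta$ be the law associated with its flow of marginals $(\theta_t)$. Define
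\begin{equation}\label{eq:J}
J(\theta)=H(\theta|Q^\theta)\ \text{ if }\theta_0=\gamma_0,\qquad J(\theta)=\infty\ \text{ otherwise}.
\end{equation}
Suppose that $\eta$ is continuous, starts at $\gamma_0$, and is absolutely continuous as a distribution-valued map in the sense of \cite[Section 4]{DG}. We then set
\begin{equation}\label{eq:I}
I(\eta)=\int_0^T\sup_{f\in C_c^\infty(\cZ)}\Big\{\la f,\dot\eta_t\ra-\la e^{-f}A_{\eta_t}e^f,\eta_t\ra\Big\}\,dt,
\end{equation}
and we set $I(\eta)=\infty$ for all other flows. Explicitly,
\[
e^{-f}A_\eta e^f(z)=\beta^{-1}\big(\Delta f+|\nabla f|^2\big)+b(z,\eta)\cdot\nabla f+\int\big(e^{f(z^w)-f(z)}-1\big)\Lambda_\eta(z,dw).
\]
Finally, consider the condition
\begin{equation}\label{eq:T}\tag{T}
\lim_{|w|\to\infty}\ \sup_{z\in K,\ \eta\in\cP(\cZ)}\lambda(z,w,\eta)=0\quad\text{for every compact }K\subset\cZ .
\end{equation}
It holds when $\lambda\equiv0$, and it is vacuously true on tori.

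\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and $\gamma^n_0\to\gamma_0$.
\begin{itemize}
\item[(i)] The family $\{\gamma^n\}$ satisfies a weak LDP on $\cP(\cS)$ with rate function $J$.
\item[(ii)] If \eqref{eq:T} holds, the LDP is full and $J$ is good. If \eqref{eq:T} fails, $J$ is not good and $\{\gamma^n\}$ satisfies no full LDP, with any rate function.
\item[(iii)] If \eqref{eq:T} holds, the flows $(\gamma^n_t)_{t\le T}$ satisfy a full LDP on $D([0,T]:\cP(\cZ))$ with good rate function $I$.
\end{itemize}
\end{theorem}

We make three comments before the proof. First, take $\lambda\equiv0$. The paths are then continuous, Lemma~\ref{lem:forms} below puts $J$ in control form, and optimising \eqref{eq:I} over multiples of $f$ gives the quadratic Dawson--G\"artner action. This is the main theorem of \cite{NN}, without any continuity of $\nabla l$. Second, the failure in (ii) has a simple cause: one particle can travel far at a cost $o(n)$ and then be copied by a positive fraction of the population. Third, the upper bounds use neither (L) nor (C). They therefore hold for \eqref{eq:rule2} with $\kappa=0$, but we do not prove the lower bound in that case.

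The proof occupies Sections~\ref{sec:forms}--\ref{sec:end}. Its outline, with exponential martingales for the upper bound and tilting and approximation for the lower bound, is classical \cite{DG,KOV}. Conditions (L) and (C) enter only in Lemma~\ref{lem:trunc} and in the second half of (ii).

\subsection{Forms of the rate function}\label{sec:forms}
Let $Z=(X,Y)$ be the canonical process on $\cS$. Consider a path with finitely many jumps, each of which changes one component. It is described by $Z_0$, its $\bR^d$-valued continuous part $Z^c$, and the point measure $N=\sum_j\delta_{(s_j,w_j)}$ of its jump times $s_1<s_2<\dots$ and marks. We write $|N|$ for the number of jumps.

We say that $\theta$ has \emph{characteristics} $(v,k)$ if it is carried by such paths, $\theta_0=\gamma_0$, the process $\sigma^{-1}(Z^c-\int_0^\cdot v_t\,dt)$ is a Wiener process, and $N$ has compensator $k_t(dw)dt$. Here $v$ and $k$ are predictable and $\bE_\theta\int_0^T(|v_t|^2+k_t(\cM))dt<\infty$. The characteristics are \emph{bounded} if $v$ is bounded and $k_t$ has a bounded density with respect to $\hat\eta_t$, for a deterministic flow $\eta$. By Girsanov's theorem, bounded characteristics determine the law, also for a process defined on a larger filtration. An example is $Q^\eta$. Under this law $Z_t$ has a density for $t>0$, so jumps to the current position do not occur.

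A pair $(v,h)$ is a \emph{control for $\theta$} if $\theta$ has characteristics $(v,\,h_t(w)\Lambda_{\theta_t}(Z_{t-},dw))$. Its cost is
\begin{equation}\label{eq:cost}
\cC(\theta;v,h)=\bE_\theta\int_0^T\Big[\frac\beta4|v_t-b(Z_t,\theta_t)|^2+\int\phi(h_t(w))\,\Lambda_{\theta_t}(Z_t,dw)\Big]dt .
\end{equation}
We also use this expression when $(v,h)$ is not a control for $\theta$.

Fix $1<q<(d+2)/(d+1)$, with conjugate exponent $q'$. On each of $\cX,\cY,\cZ$, let $P_t$ be the semigroup of $\beta^{-1}\Delta$, let $p_t$ be its kernel, and put $G(t,\cdot)=p_t+|\nabla p_t|$. Gaussian scaling gives
\begin{equation}\label{eq:G}
\int_0^T\!\!\int G(t,w)^qe^{|w|}\,dw\,dt<\infty .
\end{equation}
Hence, for $\psi\in C_c^\infty([0,T]\times\cZ)$ with $\|\psi\|_{q'}\le1$, the function $f_\psi(t)=\int_t^TP_{s-t}\psi(s)ds$ satisfies
\begin{equation}\label{eq:fpsi}
(\partial_t+\beta^{-1}\Delta)f_\psi=-\psi,\qquad|f_\psi|+|\nabla f_\psi|\le C .
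\end{equation}

\begin{lemma}\label{lem:density}
If $\theta$ has characteristics $(v,k)$, then $\hat\theta_t$ has a density $\rho_t$ for a.e.\ $t$. Moreover, there is a positive probability density $m$ on $\cM$ such that $m(w)\le e^{|w-w'|}m(w')$ for $w,w'$ in the same component of $\cM$, and $\int_0^T\!\int\rho_t^q\,m^{1-q}\,dw\,dt<\infty$.
\end{lemma}

\begin{proof}
Consider the component $\cX$; the other is identical. On $[0,T]\times\cX$ define the finite measure $\zeta=\delta_0\otimes\gamma_0^\cX+ds\,\bE_\theta[|v_s|\delta_{X_s}]+\bE_\theta N$. Apply It\^o's formula to $s\mapsto P_{t-s}f(X_s)$, for $0\le f\in C_c^\infty$, and discard the terms $-P_{t-s}f(X_{s-})$ at the jumps. This shows that $\theta_t^\cX$ has a density with
\[
\rho_t(w)\le\int_{s<t}G(t-s,w-x)\,\zeta(ds,dx).
\]
Take $m(w)$ proportional to $\int e^{-|w-x|}\zeta(ds,dx)$. By H\"older's inequality,
\[
\rho_t(w)^qm(w)^{1-q}\le C\int_{s<t}G(t-s,w-x)^qe^{(q-1)|w-x|}\zeta(ds,dx),
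\]
which is integrable by \eqref{eq:G}.
\end{proof}

Given a partition $0=t_0<\dots<t_M=T$, write $\xi_j=(Z_{t_0},\dots,Z_{t_j})$. A \emph{test family} $u$ consists of a partition and functions $u_j(t,\xi,z)$ on $[t_j,t_{j+1}]\times\cZ^{j+1}\times\cZ$ such that $u_j,\partial_tu_j,\nabla_zu_j,\nabla_z^2u_j$ are bounded and continuous. Set
\begin{multline*}
F_u(\theta)=\sum_j\bE_\theta\Big[u_j(t_{j+1},\xi_j,Z_{t_{j+1}})-u_j(t_j,\xi_j,Z_{t_j})\\
-\int_{t_j}^{t_{j+1}}e^{-u_j}(\partial_t+A_{\theta_t})e^{u_j}(t,\xi_j,Z_t)\,dt\Big].
\end{multline*}
For a single function $f\in C_b^\infty([0,T]\times\cZ)$, $F_f$ depends only on the flow of marginals and makes sense for any flow. We put $\tilde I(\eta)=\sup_fF_f(\eta)$.

\begin{lemma}\label{lem:forms}
\emph{(a)} If $\theta_0=\gamma_0$ and $t\mapsto\theta_t$ is continuous, then
\[
J(\theta)=\sup_uF_u(\theta)=\inf\{\cC(\theta;v,h):(v,h)\text{ is a control for }\theta\},
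\]
and the infimum is attained when it is finite.

\emph{(b)} For every flow $\eta$, $I(\eta)=\inf\{J(\theta):\theta_t=\eta_t\text{ for all }t\}$.
\end{lemma}

If $J(\theta)<\infty$, then $\theta\ll Q^\theta$. Hence $\theta$ has no jump at any fixed time, and (a) applies.

\begin{proof}
\emph{Step 1: the backward equation.} Let $\eta$ be a continuous flow with $\tilde I(\eta)<\infty$. Testing with $f_\psi$ gives $\int_0^T\la\psi,\eta_t\ra dt\le\tilde I(\eta)+C$ whenever $\|\psi\|_{q'}\le1$. Thus $\eta_t(dz)dt$ is absolutely continuous.

Fix $t\le T$, a function $f(\xi,z)$ in $C_b^\infty$, and a bounded continuous $\psi(r,z)$. For $r\le t$ consider the equation
\[
U(r)=P_{t-r}e^f+\int_r^tP_{r'-r}S(r')\,dr',\qquad S(r)=(A_{\eta_r}-\beta^{-1}\Delta+\psi)U(r).
\]
Since $\|\nabla P_rg\|_\infty\le Cr^{-1/2}\|g\|_\infty$, Picard iteration gives a solution with $U$ and $\nabla_zU$ bounded and continuous in $(r,\xi,z)$. Extend $U$ by $e^f$ for $r>t$. Let $U^k$ be its mollification in $(r,z)$ at scale $1/k$, averaging over later times only.

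Then $U^k\to U$ and $\nabla_zU^k\to\nabla_zU$ boundedly and pointwise. Also $(\partial_r+A_{\eta_r}+\psi)U^k\to0$ boundedly, for every $\xi$, at each Lebesgue point of $(r,z)\mapsto b(z,\eta_r)$ with $r<t$, because the other ingredients of $S$ are continuous. It\^o's formula for $U^k$ and a passage to the limit give
\[
U(r,\xi,z)=\bE_{Q^\eta}\Big[\exp\Big(f(\xi,Z_t)+\int_r^t\psi(r',Z_{r'})dr'\Big)\Bigm|Z_r=z\Big].
\]
In particular, $U$ is bounded away from zero. So $u^k=\log U^k$ is admissible in a test family, $u^k\to\log U$ boundedly, and
\begin{equation}\label{eq:uk}
e^{-u^k}(\partial_r+A_{\eta_r})e^{u^k}\to-\psi
\end{equation}
boundedly, for all $\xi$ and all $(r,z)$ outside one $\eta_r(dz)dr$-null set.

\emph{Step 2: proof of (a).} Suppose that $\sup_uF_u(\theta)<\infty$. Apply Step 1 with $\psi=0$ on each interval of a partition. For all $f_j\in C_b^\infty$ we get
\[
\sum_j\bE_\theta\Big[f_j(\xi_j,Z_{t_{j+1}})-\log\int e^{f_j(\xi_j,z)}Q^\theta_{t_j,t_{j+1}}(Z_{t_j},dz)\Big]\le\sup_uF_u(\theta),
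\]
where $Q^\theta_{s,t}$ are the transition kernels. By Jensen's inequality, the Donsker--Varadhan formula and the chain rule, the supremum of the left side over the $f_j$ is at least the relative entropy of the laws of $\xi_M$ under $\theta$ and $Q^\theta$. Refining the partition gives $J(\theta)\le\sup_uF_u(\theta)$.

For any control, It\^o's formula, \eqref{eq:young} and the bound
\[
(v-b)\cdot\nabla u-\beta^{-1}|\nabla u|^2\le\tfrac\beta4|v-b|^2
\]
give $F_u(\theta)\le\cC(\theta;v,h)$.

Finally, let $J(\theta)<\infty$; we argue as in \cite{Leo12}. The entropy inequality gives $\bE_\theta|N|<\infty$. By Girsanov's theorem \cite[III.3.17, III.3.24]{JS}, under $\theta$ there are a drift $v$ and a compensator of the form $h\Lambda_{\theta_t}dt$. Take $a=\frac\beta2(v-b)\one_{|v|\le k}$ and $g=(-k)\vee(\log h\wedge k)$. The exponential of
\[
\int a\cdot(dZ^c-b\,dt)-\beta^{-1}\int|a|^2dt+\int g\,dN-\iint(e^g-1)\,d\Lambda_{\theta_t}dt
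\]
has $Q^\theta$-mean one, so the $\theta$-mean of this expression is at most $J(\theta)$. That mean increases to $\cC(\theta;v,h)$ as $k\to\infty$.

\emph{Step 3: proof of (b).} Let $J(\theta)<\infty$, let $(v,h)$ be an optimal control, and let $\eta$ be the flow of $\theta$. It\^o's formula shows that $\eta$ is absolutely continuous and that, for a.e.\ $t$,
\[
\la f,\dot\eta_t\ra=\bE_\theta\Big[\beta^{-1}\Delta f(Z_t)+v_t\cdot\nabla f(Z_t)+\int\big(f(Z_t^w)-f(Z_t)\big)h_t(w)\Lambda_{\eta_t}(Z_t,dw)\Big].
\]
The two elementary inequalities of Step 2 give $I(\eta)\le J(\theta)$.

Conversely, let $I(\eta)<\infty$. Integration by parts in time \cite[Section 4]{DG} gives $F_f(\eta)\le I(\eta)$ for compactly supported $f$, and a cutoff extends this to $C_b^\infty$. So $\tilde I(\eta)\le I(\eta)$. Step 1 with $t=T$ and $f=0$, followed by Jensen's inequality, yields
\[
\int_0^T\la\psi,\eta_t\ra dt-\log\bE_{Q^\eta}\exp\int_0^T\psi(t,Z_t)dt\le I(\eta)
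\]
for all bounded continuous $\psi$. Consider the function that assigns to a measure on $[0,T]\times\cZ$ the infimum of $H(\theta|Q^\eta)$ over all $\theta$ for which $\theta_t(dz)dt$ is that measure. It is convex and has compact level sets, and its convex conjugate is the logarithmic term above. By Fenchel--Moreau duality, there is $\theta$ with $H(\theta|Q^\eta)\le I(\eta)$ and $\theta_t=\eta_t$ for a.e.\ $t$. Since $\theta\ll Q^\eta$, its flow is continuous. Thus $\theta_t=\eta_t$ for all $t$, and $J(\theta)\le I(\eta)$.
\end{proof}

\subsection{The upper bound}
In this subsection $\tP^n$ are probabilities with $H(\tP^n|\bP^n)\le cn$, where $n$ runs along a subsequence. Let $N^i$ be the jump measure of $Z^i$. For predictable sets $\Gamma^i\subset[0,T]\times\cM$ and $a>0$, the entropy inequality applied to the exponential martingale of $a\sum_iN^i(\Gamma^i)$ gives
\begin{equation}\label{eq:count}
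\frac an\sum_i\tE^nN^i(\Gamma^i)\le c+\frac{e^a}n\sum_i\tE^n\iint_{\Gamma^i}\Lambda_{\gamma^n_t}(Z^i_t,dw)\,dt .
\end{equation}

\begin{lemma}\label{lem:apriori}
\emph{(a)} Suppose that \eqref{eq:T} holds, or that all marks lie $\tP^n$-a.s.\ in a fixed compact set. Then the laws of $\gamma^n$ under $\tP^n$ are tight.

\emph{(b)} Suppose that $\gamma^n$ converges in law under $\tP^n$ to a possibly random $\theta$. For each $t$, almost surely $\theta(Z_t\ne Z_{t-})=0$. Moreover, there are uniformly bounded continuous functions $b^\ve(z,\eta)$ such that
\[
\tE^n\int_0^T\big\la|b-b^\ve|(\cdot,\gamma^n_t),\gamma^n_t\big\ra dt\le C\ve
\]
for all $n$, and the same bound holds with $\theta$ in place of $\gamma^n$.
\end{lemma}

\begin{proof}
Consider a uniformly chosen particle under $\tP^n$. Its law is $\tE^n\gamma^n$. By convexity and superadditivity of entropy, the law of its driving process has entropy at most $c$ relative to Wiener measure. Since $b$ is bounded, its continuous part is tight.

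Now use \eqref{eq:count}. The choice $\Gamma^i=[0,T]\times\cM$ bounds the mean number of jumps. Next let $\Gamma^i$ consist of the times that lie within $\delta$ of a fixed time $t$, or in an interval $(s_j,s_j+\delta]$. The probability of a jump at such a time is at most $(c+Ce^a\delta)/a$. This is small, uniformly in $n$, if we take $a$ large and then $\delta$ small. The paths whose oscillation on $(t-\delta,t+\delta)\cap[0,T]$ exceeds a given level form an open subset of $\cS$, so the first claim in (b) follows.

Under \eqref{eq:T}, take $\Gamma^i=\{|Z^i_{t-}|\le R,\ |w|\ge R'\}$. For each $R$, the probability of a jump in this set tends to zero as $R'\to\infty$, uniformly in $n$. Induction on the number of jumps shows that the marks are tight. So in both cases of (a) the number of jumps, the marks, the initial point and the continuous part are tight. With high probability the jump times are also separated from each other and from $0$ and $T$. Hence $\{\tE^n\gamma^n\}$ is tight on $\cS$, which proves (a) by \cite[Proposition I.2.2]{Szn}.

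It remains to prove an estimate of Krylov type. With $f_\psi$ as in \eqref{eq:fpsi}, let $\Phi=\frac1n\sum_{i,j}f_\psi(t,X^i,Y^j)$. Then $|\Phi|\le Cn$, the gradient of $\Phi$ in each particle is bounded by $C$, and each jump changes $\Phi$ by at most $C$. If $\mathcal A^n$ is the generator of the whole system, it follows that
\[
e^{-\Phi}(\partial_t+\mathcal A^n)e^\Phi\le-n\la\psi,\mu^n_t\otimes\nu^n_t\ra+Cn .
\]
The associated exponential martingale gives $\bE^n\exp\big(n\int_0^T\la\psi,\mu^n_t\otimes\nu^n_t\ra dt\big)\le e^{Cn}$. By the entropy inequality, the measure $\tE^n[\mu^n_t\otimes\nu^n_t]dt$ has a density with $L^q$ norm at most $c+C$. So does its weak limit $\bE[\theta^\cX_t\otimes\theta^\cY_t]dt$. Define $b^\ve$ by replacing $\nabla l$ with a continuous function that has the same bound and is within $\ve$ of $\nabla l$ in $L^{q'}(\cZ)$; such a function exists by Lusin's theorem. H\"older's inequality finishes the proof.
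\end{proof}

\begin{proposition}\label{prop:upper}
For every $\theta\in\cP(\cS)$,
\[
\lim_{r\to0}\limsup_{n\to\infty}\frac1n\log\bP^n(\gamma^n\in B(\theta,r))\le-J(\theta).
\]
\end{proposition}

\begin{proof}
Suppose that the left side exceeds $-c$. Conditioning on shrinking balls along a subsequence gives measures $\tP^n$ with $H(\tP^n|\bP^n)\le cn$ under which $\gamma^n\to\theta$. Then $\theta_0=\gamma_0$, and by Lemma~\ref{lem:apriori}(b) $\theta$ has no jump at any fixed time.

The particles have independent noises and no common jumps, so $\bE^ne^{nF_u(\gamma^n)}=1$ for every test family. Hence $\tE^nF_u(\gamma^n)\le c$. If $b$ is replaced by $b^\ve$, then $F_u$ is bounded and continuous at $\theta$, and by Lemma~\ref{lem:apriori}(b) the replacement changes the expectations by $O(\ve)$. Thus $F_u(\theta)\le c$, and Lemma~\ref{lem:forms}(a) gives $J(\theta)\le c$.
\end{proof}

\subsection{The lower bound}
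Let $J(\theta)<\infty$, let $(v,h)$ be an optimal control, and take $\rho,m$ from Lemma~\ref{lem:density}. By \eqref{eq:young}, a predictable $g\ge0$ satisfies $\bE_\theta\int g\,dN<\infty$ as soon as $\bE_\theta\iint e^{\ve g}d\Lambda_{\theta_t}dt<\infty$ for some $\ve>0$. Applying this to each term separately gives
\begin{equation}\label{eq:integrable}
\bE_\theta\sum_j\Big[1+\log^+\frac{\rho_{s_j}(w_j)}{m(w_j)}+\log\frac T{s_j}+\log^+\frac1{\lambda(Z_{s_j-},w_j,\theta_{s_j})}\Big]<\infty .
\end{equation}

The compensator of $N$ describes jumps in terms of the path that precedes them. We shall need to control the point where a jump lands in terms of the path that follows it. For this we reverse time; the use of time reversal under a finite entropy condition goes back to F\"ollmer \cite{Fol}. Let $Z^{(j)}$ be the component of $Z$ that jumps at $s_j$, and put $s_{|N|+1}=T$. For a Borel function $g:[0,T]\times\cM\to[0,\infty)$ define
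\[
\Xi_g=\sum_{j=1}^{|N|}\Psi_j^+,\qquad\Psi_j=g(s_j,w_j)-\int_{s_j}^{s_{j+1}}\big(e^{g(r,Z^{(j)}_r)}-1\big)dr .
\]

\begin{lemma}\label{lem:reversal}
If $J(\theta)<\infty$, the family of all $\Xi_g$ is uniformly integrable under $\theta$.
\end{lemma}

\begin{proof}
Let $Q^0$ be the law with characteristics $(0,m(w)dw)$. Under $Q^0$ the jump times form a Poisson process of rate one. Given these times, the segments $Z^{(j)}$ on $[s_j,s_{j+1})$ are independent Brownian motions with generator $\beta^{-1}\Delta$, started from $m$. Let $B$ be such a motion on $[s,t]$, and set
\[
\mathsf k(s,t)=1+e^T\int m(w)\,\bE\Big[e^{g(s,B_s)}\exp\Big(-\int_s^te^{g(r,B_r)}dr\Big)\Bigm|B_s=w\Big]dw .
\]
Then $\mathsf k(s_j,s_{j+1})$ bounds the conditional mean of $e^{\Psi_j^+}$.

Brownian motion is reversible for Lebesgue measure. We may therefore integrate over the endpoint $B_t=w'$ instead, run $B$ backwards from time $t$ to time $0$, and keep the weight $m(B_s)$ inside the expectation. For the backward motion,
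\[
m(B_s)\le m(w')\,e^{\sup_{r\le t}|B_r-w'|},\qquad\int_0^te^{g(s,B_s)}\exp\Big(-\int_s^te^{g(r,B_r)}dr\Big)ds\le1 .
\]
Consequently $\int_0^t\mathsf k(s,t)ds\le C_1$, with $C_1\ge1$ independent of $g$ and $t$. Integrating over $s_1,s_2,\dots$ in this order gives $\bE_{Q^0}[e^{\Xi_g};|N|=k]\le C_1^k$. Hence
\[
\bE_{Q^0}\big[e^{\Xi_g}(2C_1)^{-|N|}\big]\le2 .
\]

By Girsanov's formula, $Q^\theta\ll Q^0$ and
\[
\log\frac{dQ^\theta}{dQ^0}\le\frac\beta2\Big|\int_0^Tb(Z_t,\theta_t)\cdot dZ^c_t\Big|+T+\sum_j\log^+\frac{\|\lambda\|_\infty\rho_{s_j}(w_j)}{m(w_j)} .
\]
The right side is $\theta$-integrable by \eqref{eq:integrable}. Since $H(\theta|Q^\theta)<\infty$, the density $D=d\theta/dQ^0$ satisfies $\log^+D\in L^1(\theta)$. Put $Y_g=\Xi_g-|N|\log(2C_1)-\log D$. Then $\bE_\theta e^{Y_g}\le2$ for all $g$, and
\[
0\le\Xi_g\le Y_g^++|N|\log(2C_1)+\log^+D .
\]
This proves the claim.
\end{proof}

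The next lemma is the main step. It removes the unbounded copying rates that occur when a population grows from zero density.

\begin{lemma}\label{lem:trunc}
Let $J(\theta)<\infty$ and $\ve>0$. There is a law $\theta'$ with a control $(v',h')$ such that $h'$ is bounded and vanishes for $w$ outside a compact set, $\|\theta'-\theta\|\le\ve$, and $\cC(\theta';v',h')\le J(\theta)+\ve$.
\end{lemma}

\begin{proof}
\emph{Step 1: explorers.} An explorer is a process without jumps started from $\gamma_0$. Under (L) it is a Brownian motion with generator $\beta^{-1}\Delta$. Its marginal densities are then continuous and positive for $t>0$.

Under (C) we add the drift $V/\varsigma$ on $[0,\varsigma]$. Here $V$ is uniform on $[0,1]^d$, $\bP(\varsigma\le t)=(t/T)^2$, and these variables are independent of each other and of the rest. The energy $\bE[|V|^2/\varsigma]$ is finite, and the law at time $t$ dominates $(t/T)^2\Leb$.

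Under (C) we also have
\begin{equation}\label{eq:concave}
\lambda(z,w,\Leb)\ge C^{-1}\lambda(z,w,\eta)^{d+1}\quad\text{for all }z,w,\eta .
\end{equation}
Indeed, by concavity and nonnegativity, $\eta_1\ge a\eta_2$ implies $\lambda(z,w,\eta_1)\ge a\lambda(z,w,\eta_2)$. Mollifying $\eta$ at scale $r\le1$ gives a measure that is dominated by $Cr^{-d}\Leb$ and lies within distance $r$ of $\eta$. Thus $\lambda(z,w,\Leb)\ge C^{-1}r^d(\lambda(z,w,\eta)-Cr)$, and we take $r$ to be a small multiple of $\lambda(z,w,\eta)$.

\emph{Step 2: construction.} Abbreviate $\lambda=\lambda(Z_{t-},w,\theta_t)$ and $\rho=\rho_t(w)$. For $K\ge2$ define the predictable set
\[
\Gamma_K=\{t\ge1/K,\ |w|\le K,\ h\le K,\ \rho\le K,\ \lambda\ge1/K\}.
\]
Let $Z$ have law $\theta$, and let $\delta\in(0,1)$. With probability $\delta$, independently of $Z$, let $Z'$ be an independent explorer and put $\tau=0$. Otherwise, let $\tau$ be the time of the first jump of $Z$ outside $\Gamma_K$, with $\tau=\infty$ if there is none. In this case $Z'$ follows $Z$ before $\tau$, omits the jump at $\tau$, and continues as a Brownian motion without jumps.

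Let $\theta'$ be the law of $Z'$. The sets $\Gamma_K$ increase to a set that carries $\Lambda_{\theta_t}dt$, so
\[
\|\theta'-\theta\|\le\ve':=\bP(\tau\le T)\le\delta+o(1)\qquad(K\to\infty).
\]
By the proof of Lemma~\ref{lem:density}, $\hat\theta'_t$ has a density $\rho'$. Put $\lambda'=\lambda(Z'_{t-},w,\theta'_t)$ and $\Gamma=\Gamma_K\cap\{t\le\tau\}$. Because of the explorers, $\rho'$ is positive, and it is bounded away from zero on $\Gamma$. The same holds for $\lambda'$ on $\Gamma$. Under (L) this follows from $\lambda'\ge\lambda/(1+2C_0)$. Under (C), for $t\le\tau$, \eqref{eq:concave} gives
\begin{equation}\label{eq:below}
\rho'\ge\delta(t/T)^2,\qquad\lambda'\ge C^{-1}\delta(t/T)^2\lambda^{d+1}.
\end{equation}

In the filtration of the whole construction, the jumps of $Z'$ therefore have compensator $\bar h\Lambda_{\theta'_t}dt$, where
\[
\bar h=\one_\Gamma\,\frac{h\lambda\rho}{\lambda'\rho'}
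\]
is bounded and vanishes for $|w|>K$. The drift $\bar v$ of $Z'$ is $v\one_{t\le\tau}$, or the drift of the explorer. The predictable projections $(v',h')$ of $(\bar v,\bar h)$ onto the filtration of $Z'$ form a control for $\theta'$, and $h'$ inherits the two properties of $\bar h$. By Jensen's inequality, it suffices to bound the cost of $(\bar v,\bar h)$.

\emph{Step 3: the cost.} Both $b(z,\eta)$ and $\Lambda_\eta(z,\cdot)$ are Lipschitz in $\eta$ for total variation. Hence the drift part of the cost exceeds that of $\theta$ by at most $C\ve'$, where $C$ may depend on $\theta$. For the jump part, we have on $\Gamma$
\[
\phi(\bar h)\lambda'\rho'=\phi(h)\lambda\rho+h\lambda\rho\log\frac{\lambda\rho}{\lambda'\rho'}+\lambda'\rho'-\lambda\rho,
\]
while $\phi(\bar h)\lambda'\rho'=\lambda'\rho'$ off $\Gamma$. Since $h\lambda\rho\,dw\,dt$ compensates $N$, we obtain
\begin{equation}\label{eq:excess}
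\cC(\theta';v',h')\le J(\theta)+C\ve'+\bE_\theta\iint_{\Gamma_K^c}\lambda\rho\,dw\,dt+\cE,
\end{equation}
where
\[
\cE=\bE\sum_{s_j<\tau}\log^+\frac{\lambda\rho}{\lambda'\rho'}(s_j,w_j).
\]
The two middle terms in \eqref{eq:excess} vanish as $K\to\infty$ and $\delta\to0$. It remains to make $\cE$ small.

\emph{Step 4: case (L).} Take $\delta=1/K$ and $g=\log^+(\rho/\rho')$. By (L), $\log^+(\lambda/\lambda')\le2C_0\ve'$ before $\tau$. Moreover,
\begin{equation}\label{eq:tv}
\int_0^T\!\!\int(e^g-1)\rho'\,dw\,dt=\int_0^T\!\!\int(\rho-\rho')^+dw\,dt\le2T\ve' .
\end{equation}
If $s_j<\tau$ then $s_{j+1}\le\tau$. Since $Z=Z'$ before $\tau$,
\[
\sum_{s_j<\tau}g(s_j,w_j)\le\Xi_g+\int_0^T\big(e^{g(r,X'_r)}+e^{g(r,Y'_r)}-2\big)dr .
\]
Taking expectations and using \eqref{eq:tv} gives $\cE\le C\ve'+\bE_\theta\Xi_g$.

By \eqref{eq:tv}, $g\to0$ in measure for $\rho\,dw\,dt$ as $K\to\infty$. The same holds for the finite measure $\bE_\theta N$, which is absolutely continuous with respect to $\rho\,dw\,dt$. Hence $\Xi_g\le\sum_jg(s_j,w_j)\to0$ in $\theta$-probability. By Lemma~\ref{lem:reversal}, $\bE_\theta\Xi_g\to0$.

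\emph{Step 5: case (C).} Fix $\delta$. By \eqref{eq:below}, each summand in $\cE$ is at most
\[
C_\delta+4\log(T/s_j)+d\log^+(1/\lambda)+\log^+\rho .
\]
The sum of these bounds does not depend on $K$. It is integrable by \eqref{eq:integrable}, because $m$ is bounded. As $K\to\infty$, $\theta'$ converges in total variation to a law that dominates $(1-\delta)\theta$. By continuity and concavity, $\liminf\lambda(z,w,\theta'_t)\ge(1-\delta)\lambda(z,w,\theta_t)$. Along a subsequence, also $\liminf\rho'\ge(1-\delta)\rho$ almost everywhere. The reverse Fatou lemma gives
\[
\limsup\cE\le2\log\frac1{1-\delta}\ \bE_\theta|N|
\]
along this subsequence. Now let $\delta\to0$.
\end{proof}

To realise $\theta'$ with particles we use a standard coupling estimate.

\begin{lemma}\label{lem:coupling}
Let $\theta$ have characteristics $(v,k)$, and let $\vartheta$ have bounded characteristics $(\tilde v,\tilde k)$. Let $\varsigma\le T$ be a stopping time for which $\int_0^\varsigma|v_s|^2ds$ is bounded. Then
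\[
\|\theta-\vartheta\|_t\le\theta(\varsigma<T)+\Big(\frac\beta8\bE_\theta\int_0^{t\wedge\varsigma}|v_s-\tilde v_s|^2ds\Big)^{1/2}+\bE_\theta\int_0^t|k_s-\tilde k_s|(\cM)\,ds .
\]
\end{lemma}

\begin{proof}
Let $Z$ have law $\theta$. Reject each of its jumps with probability $1-d(k\wedge\tilde k)/dk$, and generate additional jumps with intensity $(\tilde k-k)^+$. Let $\tau$ be the minimum of $\varsigma$ and the first rejected or additional jump. Let $\tilde Z$ follow $Z$ before $\tau$, omit or perform the jump in question, and then evolve according to $(\tilde v,\tilde k)$. The first and third terms bound the probability that $Z$ and $\tilde Z$ differ on $[0,t]$.

The process $\tilde Z$ has jump kernel $\tilde k$ and drift $\tilde v+(v-\tilde v)\one_{[0,\tau]}$. A Girsanov transformation removes the extra drift and gives $\tilde Z$ the law $\vartheta$. Up to time $t$, its relative entropy is at most $\frac\beta4\bE_\theta\int_0^{t\wedge\varsigma}|v-\tilde v|^2ds$. Pinsker's inequality gives the second term.
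\end{proof}

\begin{proposition}\label{prop:lower}
For every $\theta\in\cP(\cS)$ and $r>0$,
\[
\liminf_{n\to\infty}\frac1n\log\bP^n(\gamma^n\in B(\theta,r))\ge-J(\theta).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:trunc}, it suffices to prove the bound $-\cC(\theta;v,h)$ when $\theta$ has a control $(v,h)$ with $h$ bounded and compactly supported in $w$.

Call a pair $(\tilde v,\tilde h)$ \emph{simple} if, on each interval $(t_j,t_{j+1}]$ of some partition, $\tilde v$ is a bounded continuous function of $\xi_j$, and $\tilde h\ge0$ is a bounded continuous function of $(\xi_j,w)$ that vanishes for $w$ outside a compact set. Call $\vartheta$ a \emph{solution} if $(\tilde v,\tilde h)$ is a control for $\vartheta$.

\emph{Step 1: simple controls.} We claim that for each $\ve>0$ there is a simple pair for which every solution satisfies
\begin{equation}\label{eq:simple}
\|\vartheta-\theta\|\le\ve,\qquad\cC(\vartheta;\tilde v,\tilde h)\le\cC(\theta;v,h)+\ve .
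\end{equation}
For $a\ge1$ let $\varsigma=T\wedge\inf\{t:\int_0^t|v_s|^2ds\ge a\}$. Then $a\,\theta(\varsigma<T)\to0$ as $a\to\infty$. By a monotone class argument, there are simple pairs with $\tilde h\le\sup h$ for which
\[
\epsilon_0=\Big(\bE_\theta\int_0^T|\tilde v-v\one_{t\le\varsigma}|^2dt\Big)^{1/2}+\bE_\theta\int_0^T\!\!\int|\tilde h-h|\,d\hat\theta_t\,dt
\]
is arbitrarily small. We may also require that $\int_0^T|\tilde v|^2dt\le a+1$ on every path. To achieve this, multiply $\tilde v$ on $(t_j,t_{j+1}]$ by a continuous cutoff of $\int_0^{t_{j+1}}|\tilde v|^2dt$ that equals one below $a+\frac12$ and zero above $a+1$.

For every solution, Lemma~\ref{lem:coupling} gives
\[
\|\theta-\vartheta\|_t\le\theta(\varsigma<T)+C\epsilon_0+C\int_0^t\|\theta-\vartheta\|_s\,ds,
\]
where $C$ does not depend on $a$ or on the pair. By Gr\"onwall's lemma, $\|\theta-\vartheta\|\le C(\theta(\varsigma<T)+\epsilon_0)$. The pathwise bounds on $\tilde v$ and $\tilde h$ give
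\[
\cC(\vartheta;\tilde v,\tilde h)\le\cC(\theta;\tilde v,\tilde h)+Ca\|\theta-\vartheta\| .
\]
Let $\epsilon_0\to0$ and then $a\to\infty$. In this limit $\cC(\theta;\tilde v,\tilde h)\to\cC(\theta;v,h)$, which proves \eqref{eq:simple}.

\emph{Step 2: tilting.} Define $\tP^n$ by giving particle $i$ the drift $\tilde v$ and multiplying its jump rates by $\tilde h$, both evaluated on its own path. Girsanov's formula gives
\[
H(\tP^n|\bP^n)\le n\,\tE^n\cC(\gamma^n;\tilde v,\tilde h)\le Cn .
\]
By Lemma~\ref{lem:apriori}(a), every subsequence has a further subsequence along which $\gamma^n$ converges in law to some random $\vartheta$.

We check that $\vartheta$ is almost surely a solution. Let $\tilde A_\eta$ be $A_\eta$ with $b$ replaced by $\tilde v$ and $\Lambda_\eta$ by $\tilde h\Lambda_\eta$. Take $f\in C_c^\infty(\cZ)$, times $s<t$, and a bounded continuous function $g$ of finitely many values of the path up to time $s$. Put
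\[
\Phi(\vartheta)=\bE_\vartheta\Big[g\cdot\Big(f(Z_t)-f(Z_s)-\int_s^t\tilde A_{\vartheta_{s'}}f(Z_{s'})\,ds'\Big)\Big].
\]
The martingales of different particles are orthogonal, so $\tE^n\Phi(\gamma^n)^2\le C/n$. The map $\Phi$ is continuous at each law that has no jump at the finitely many times involved. By Lemma~\ref{lem:apriori}(b), $\Phi(\vartheta)=0$ almost surely. A countable family of such identities determines the martingale problem, and hence the characteristics \cite[II.2.42]{JS}. Jumps to the current position, which the martingale problem does not see, have zero intensity by Lemma~\ref{lem:density}. Thus $\vartheta$ is a solution.

Approximating $b$ as in Lemma~\ref{lem:apriori}(b), we obtain
\[
\tE^n\cC(\gamma^n;\tilde v,\tilde h)\to\bE\,\cC(\vartheta;\tilde v,\tilde h)\le\cC(\theta;v,h)+\ve .
\]
If $2\ve<r$, then \eqref{eq:simple} also gives $\tP^n(E_n)\to1$ for $E_n=\{\gamma^n\in B(\theta,r)\}$. The result follows from the standard inequality
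\[
\tP^n(E_n)\log\bP^n(E_n)\ge-H(\tP^n|\bP^n)-\log2. \qedhere
\]
\end{proof}

\subsection{Completion of the proof}\label{sec:end}
Our examples use the following diffusion. On a cube $[-r,r]^k$ let
\[
\varpi(x)=\prod_ir^{-1}\cos^2(\pi x_i/2r).
\]
The diffusion with noise $\sigma$ and drift $\beta^{-1}\nabla\log\varpi$ is Brownian motion conditioned to stay in the cube. It has stationary density $\varpi$, and $\int|\nabla\log\varpi|^2\varpi\,dx<\infty$. We call it, and its translates, the \emph{confined diffusion}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Propositions~\ref{prop:upper} and \ref{prop:lower} show that the upper and lower local rates both equal $J$. By \cite[Theorem 4.1.11]{DZ}, $J$ is lower semicontinuous and the weak LDP holds. By \cite[Theorem 4.1.18]{DZ}, a full LDP can hold only with rate function $J$.

(ii) Assume \eqref{eq:T}. Let $F$ be closed, with $\bP^n(\gamma^n\in F)\ge e^{-cn}$ along a subsequence. By Lemma~\ref{lem:apriori}(a), the conditional laws of $\gamma^n$ given $\gamma^n\in F$ converge along a further subsequence. Let $\theta\in F$ lie in the support of the limit. Along that subsequence, every ball about $\theta$ eventually has conditional probability bounded away from zero. So $J(\theta)\le c$ by Proposition~\ref{prop:upper}. This is the upper bound for $F$.

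For goodness, let $J(\theta^k)\le c$ for all $k$. Choose increasing $n_k$ with
\[
\bP^{n_k}(\gamma^{n_k}\in B(\theta^k,1/k))\ge e^{-(c+1)n_k}.
\]
The corresponding conditional laws are tight, so one compact set meets all these balls. Hence $\{\theta^k\}$ has a convergent subsequence.

Now suppose that \eqref{eq:T} fails. Then the spaces are Euclidean and (L) holds. By (L), compactness and the Lipschitz property of $\lambda$, there are a ball $B\subset\cZ$, a number $r>0$ and marks $|w_k|\to\infty$, say in $\cX$, such that
\[
\lambda(z,w,\eta)\ge C^{-1}\quad\text{for all }z\in B,\ |w-w_k|_\infty\le r,\ \eta\text{ and }k .
\]
Define $\theta^k$ as follows. The process starts as a Brownian motion with initial law $\gamma_0$. After time $T/2$, and until it has jumped once, its first component jumps at rate $\one_B(Z_{t-})$ to a point with density $\varpi(\cdot-w_k)$. That component then follows the confined diffusion.

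The probability $\mathfrak p(t)$ of a jump by time $t\ge T/2$ does not depend on $k$, and $\mathfrak p(t)\ge C^{-1}(t-T/2)$. By stationarity, $\rho_t\ge\mathfrak p(t)\varpi(\cdot-w_k)$. So $\theta^k$ has a control with $h=0$ before $T/2$ and $h\le C/(t-T/2)$ afterwards. The total jump rate is at most one and $\phi(h)\le h\log^+h+1$. Lemma~\ref{lem:forms}(a) therefore gives $c:=\sup_kJ(\theta^k)<\infty$. The $\theta^k$ are not tight, so $J$ is not good.

Let $F_k$ be the set of empirical measures of $n_k$ paths that give mass at least $\mathfrak p(T)/2$ to $\{|X_T-w_k|_\infty\le2r\}$. By Proposition~\ref{prop:lower}, we can choose increasing $n_k$ such that $\bP^{n_k}(\gamma^{n_k}\in F_k)\ge e^{-(c+1)n_k}$. Each $F_k$ is closed, and a compact set meets only finitely many of them. Thus $F=\bigcup_kF_k$ is closed. Since $Q^\theta$ has no atoms, $J=\infty$ on $F$, and the upper bound fails for $F$.

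(iii) The measurable map $\theta\mapsto(\theta_t)_{t\le T}$ is continuous at each $\theta$ with $J(\theta)<\infty$. Indeed, such a $\theta$ has no jump at any fixed time. So $\theta^k\to\theta$ and $t_k\to t$ imply $\theta^k_{t_k}\to\theta_t$, and the flows converge uniformly. The contraction principle \cite[Theorem 4.2.1 and the remarks following it]{DZ} and Lemma~\ref{lem:forms}(b) give the claim.
\end{proof}

\subsection{Lipschitz rates are not enough}
The following example shows that the alternative (L) or (C) cannot be dropped from Assumption~\ref{ass}, and that compactness is needed in (C).

\begin{proposition}\label{prop:counter}
Let $\cX=\cY=\bR$ and $l=0$, and start all particles at the origin. There are a bounded Lipschitz rate $\lambda$, which is linear in $\eta$ and satisfies \eqref{eq:T}, and a law $\theta$ with $J(\theta)<\infty$, such that
\[
\lim_{r\to0}\limsup_{n\to\infty}\frac1n\log\bP^n(\gamma^n\in B(\theta,r))=-\infty .
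\]
\end{proposition}

\begin{proof}
Let $R_1=10$, $R_{k+1}=e^{R_k}$ and $\chi_k(x)=1\wedge(2-|x-R_k|)^+$. Put $\lambda=0$ for $w\in\cY$, and
\[
\lambda(z,w,\eta)=\sum_{k\ge1}2^{-k}\chi_k(w)\la\chi_{k+1},\eta^\cX\ra\qquad(w\in\cX).
\]
Thus copying near $R_k$ requires the presence of particles near $R_{k+1}$.

Under $\theta$, the process is Brownian until an independent exponential time of rate one. At that time $X$ jumps to a point with density $\sum_k2^{-k}\varpi(\cdot-R_k)$, where $r=1$, and then follows the confined diffusion. With $\mathfrak p(t)=1-e^{-t}$, on $[R_k-1,R_k+1]$ we have $\rho_t\ge2^{-k}\mathfrak p(t)\varpi(\cdot-R_k)$ and $\lambda\ge2^{-2k-1}\mathfrak p(t)$. Hence $h\le2^{2k+1}\mathfrak p(t)^{-2}$ there, and
\[
J(\theta)\le C+\sum_k2^{-k}\int_0^T\log\big(2^{2k+1}\mathfrak p(t)^{-2}\big)dt<\infty .
\]

Suppose that the limit in the statement is finite. As in Proposition~\ref{prop:upper}, along a subsequence there are $\tP^n$ with $H(\tP^n|\bP^n)\le cn$ under which $\gamma^n\to\theta$. For $k\ge2$ let
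\[
f_k=\frac1n\sum_i\tP^n\big(\sup_tX^i_t\ge R_k-2\big).
\]
A particle that reaches $R_k-2$ either has a mark at least $R_k-2$, or has a continuous part with oscillation at least $R_k-R_{k-1}-4\ge R_k/2$. By the entropy inequality, the average over $i$ of the mean oscillation is bounded uniformly in $n$. The intensity of marks above $R_k-2$ is at most $\mu^n_t([R_{k+1}-2,\infty))$, whose mean is at most $f_{k+1}$. So \eqref{eq:count} with $a=R_k/2$ gives
\[
f_k\le\frac C{R_k}\big(1+R_{k+1}^{1/2}f_{k+1}\big).
\]
Hence there is $k_0$, independent of $n$, such that for $k\ge k_0$ the bound $f_{k+1}\le R_{k+1}^{-1/2}$ implies $f_k\le R_k^{-1/2}$.

Fix $n$. Jumps do not increase $\max_iX^i$. Therefore $\max_i\sup_tX^i_t$ is at most the product of $1+\sum_i|N^i|$ and the largest oscillation of a continuous part. Both factors have exponential moments under $\bP^n$, so they are integrable under $\tP^n$. The square root of their product is then integrable, and $f_k=o(R_k^{-1/2})$ as $k\to\infty$.

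Downward induction now gives $f_k\le R_k^{-1/2}$ for all $k\ge k_0$ and all $n$ in the subsequence. Letting $n\to\infty$, we find
\[
2^{-k}\mathfrak p(T)\le\theta(X_T>R_k-2)\le R_k^{-1/2},
\]
which is false for large $k$.
\end{proof}

\section{Almost sure convergence and an LDP for the NI error}

We close by extending to the dynamics with resampling the consequences that \cite{NN} draw from their LDP. Throughout this section Assumption~\ref{ass} and \eqref{eq:T} are in force.

\begin{corollary}\label{cor:LLN}
The function $J$ has a unique zero $\gamma$, and its flow is a weak solution of $\dot\gamma_t=A^*_{\gamma_t}\gamma_t$. For every $\ve>0$, the probability that $\sup_td_{BL}(\gamma^n_t,\gamma_t)\ge\ve$ decays exponentially in $n$. In particular, $\sup_td_{BL}(\gamma^n_t,\gamma_t)\to0$ almost surely, under any coupling of the systems.
\end{corollary}

\begin{proof}
A zero exists because the LDP is full and $J$ is good. Every zero satisfies $\theta=Q^\theta$, so it has bounded characteristics and its flow solves the equation. For two zeros, Lemma~\ref{lem:coupling} with $\varsigma=T$ gives
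\[
\|\theta-\vartheta\|_t^2\le C\int_0^t\|\theta-\vartheta\|_s^2\,ds,
\]
so they coincide. By the proof of Theorem~\ref{thm:main}(iii), the closure of $\{\theta:\sup_td_{BL}(\theta_t,\gamma_t)\ge\ve\}$ does not contain $\gamma$. Hence $J$ has a positive infimum on this closure. The upper bound and the Borel--Cantelli lemma finish the proof.
\end{proof}

\begin{corollary}
The processes $(NI(\gamma^n_t))_{t\le T}$ converge almost surely and uniformly to $(NI(\gamma_t))_{t\le T}$. They satisfy a full LDP on $D([0,T]:\bR)$ with good rate function
\[
I_{NI}(e)=\inf\{I(\eta):NI(\eta_t)=e(t)\text{ for all }t\in[0,T]\}.
\]
\end{corollary}

\begin{proof}
The functions $l(\cdot,y)$ and $l(x,\cdot)$ have bounded-Lipschitz norm at most $\|l\|_{BL}$. Hence $|NI(\eta)-NI(\eta')|\le2\|l\|_{BL}\,d_{BL}(\eta,\eta')$. The claims follow from Corollary~\ref{cor:LLN}, Theorem~\ref{thm:main}(iii) and the contraction principle.
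\end{proof}

\end{document}
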